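# Deep Equilibrium Models Match Shallow Explicit Networks up to a Sharp Quadratic Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. (2024) approximated the conjugate kernel (CK) and neural tangent kernel (NTK) matrices of a deep equilibrium model (DEQ) on $n$ Gaussian mixture samples of dimension $p\asymp n$. They used the approximation to design shallow explicit networks with nearly the same CK. We prove spectral norm approximations of both kernels for all $n=o(p^2)$, assuming only moment bounds on linear and quadratic forms of the data. This confirms their conjecture that the approximations extend to concentrated random vectors. We then prove that every DEQ in their setting has the same CK, up to a vanishing error, as an explicit network with three hidden layers, throughout the range $n=o(p^2)$. This range is optimal. For the Tanh DEQ on Gaussian data and $n\gtrsim p^2$, no fully-connected network achieves a vanishing error, even if its depth and activations vary with $n$ and $p$.

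## 1. Introduction

A deep equilibrium model (Bai et al., 2019) computes its features as the fixed point of one layer into which the input is repeatedly injected. Solving for the fixed point is expensive, so one would like to know when a few explicit layers can do the same job.

Ling et al. (2024) studied this problem through infinite-width kernels. For Gaussian mixtures with $n\asymp p$, their main theorem approximates the CK matrix of a DEQ by a matrix that involves the model only through four scalars. They gave a parallel result for the NTK. For Tanh and ReLU, they fitted these scalars numerically with shallow explicit networks. Their work leaves three questions:

- *Does the approximation hold for non-Gaussian concentrated data, as they conjecture?*
- *Does a matching shallow network exist for every DEQ?*
- *For how many samples does the equivalence last?*

We answer the first two questions positively and show that the answer to the third is $n=o(p^2)$. At $n\asymp p^2$, input injection creates an interaction between the norms of two inputs that a fully-connected network cannot in general reproduce, at any depth.

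### 1.1 Our Contributions

1. Theorems 3.1 and 3.2 approximate the CK and NTK matrices of a DEQ using seven scalars each, with error $p^{-1/2+o(1)}+O(n/p^2)$. The data need not be Gaussian or have independent coordinates. The variance condition $\sigma_a^2L_1^2<1/4$ of Ling et al. is relaxed to $\sigma_a^2L_1^2<1$, and their second variance condition is removed. Their four-scalar formula is shown to hold for $n=o(p^{3/2})$, and in general no further.
2. Theorem 3.5 constructs a network with three hidden layers that matches all seven CK scalars of any DEQ with $\sigma_a^2L_1^2\le1/4$. It also shows that the four matching equations of Ling et al. always have a solution with two hidden layers.
3. Theorem 3.6 gives a lower bound of order $\min\{1,n/p^2\}$ that is uniform over all depths and activations. For the Tanh DEQ it matches the upper bound.

### 1.2 Related Works

**Kernels of DEQs.** The NTK is due to Jacot et al. (2018). The kernels of DEQs were derived by Feng & Kolter (2020) and Gao et al. (2023). The closest works are Ling et al. (2023), on ReLU DEQs with spherical data, and Ling et al. (2024). Both assume $n\asymp p$. We take the idea of matching expansion coefficients from them and from Ali et al. (2022) and Gu et al. (2022).

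**Implicit versus explicit networks.** Wu et al. (2024) separate DEQs from fully-connected networks of limited size in function approximation. Our separation concerns kernel matrices and has no size restriction. Simon et al. (2022) show that one hidden layer realizes every dot-product kernel with nonnegative coefficients on the sphere, so a separation like ours must use the fluctuations of the input norms. Our proof uses the Hermite description of network kernels (Daniely et al., 2016). It is guided by their interpretation as branching processes (Liang & Tran-Bach, 2022).

**Random kernel matrices.** Entrywise expansion goes back to El Karoui (2010). For $n\asymp p$ it has been developed for mixtures (Couillet & Benaych-Georges, 2016), concentrated data (Seddik et al., 2019) and deep explicit networks (Fan & Wang, 2020). Larger sample sizes are treated by Donhauser et al. (2021), Pandit et al. (2024), Kaushik et al. (2025) and Cranston et al. (2026). These works do not compare implicit and explicit networks. Moreover, a DEQ kernel is not a function of the inner product alone. Our Lemma A.3 is a variant of the decoupling argument of Kaushik et al.

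## 2. Preliminaries

**Notations.** Let $\xi\sim\mathcal N(0,1)$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $\odot$ for the Hadamard product. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero, so $\|\operatorname{off}(M)\|\le2\|M\|$. Constants $C,c_0,c_1$ are positive and independent of $n$ and $p$.

For a function $f$, put $T_f(q_1,q_2,c)=\mathbb E[f(u)f(u')]$, where $(u,u')$ is centered Gaussian with variances $q_1,q_2$ and covariance $c$. Also put
$$v_f(q)=\mathbb E[f(\sqrt q\,\xi)^2],\qquad d_k(f,q)=q^{-k/2}\,\mathbb E[f(\sqrt q\,\xi)\mathrm{He}_k(\xi)].$$
Thus $d_k(f,q)=\mathbb E[f^{(k)}(\sqrt q\,\xi)]$ in the weak sense.

**Definition 2.1 (DEQ and its kernels).** A DEQ of width $m$ maps $x\in\mathbb R^p$ to the solution of $z=m^{-1/2}\phi(\sigma_a\mathbf Az+\sigma_b\mathbf Bx)$, where $\mathbf A,\mathbf B$ have independent standardized entries. Write $a=\sigma_a^2$ and $b=\sigma_b^2$. For $X=[x_1,\dots,x_n]$, the Implicit-CK $G^*$ and the Implicit-NTK $K^*$ are defined by
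$$G^*_{ij}=T_\phi(\Lambda_{ii},\Lambda_{jj},\Lambda_{ij}),\qquad \Lambda=aG^*+bX^\top X,\tag{1}$$
$$K^*_{ij}=\frac{G^*_{ij}}{1-\dot G_{ij}},\qquad \dot G_{ij}=a\,T_{\phi'}(\Lambda_{ii},\Lambda_{jj},\Lambda_{ij}).\tag{2}$$

These are the fixed-point equations of the kernel recursions in Ling et al. (2024). By Lemma A.1, they have a unique solution under the next assumption.

**Assumption 2.2 (Model).** The activation $\phi$ is $L_1$-Lipschitz and not affine, $a,b>0$, and $aL_1^2<1$.

**Assumption 2.3 (Data).** The vectors $x_1,\dots,x_n\in\mathbb R^p$ are independent and $2\le n\le p^2$. There are constants $\tau_0>0$ and $C_k$, $k\ge1$, such that for all $i,k$, all $u\in\mathbb R^p$ and all $M\in\mathbb R^{p\times p}$,
$$\|u^\top x_i\|_k\le\frac{C_k\|u\|}{\sqrt p},\qquad \|x_i^\top Mx_i-\mathbb E\,x_i^\top Mx_i\|_k\le\frac{C_k\|M\|_F}{p},\qquad \big|\mathbb E\|x_i\|^2-\tau_0^2\big|\le\frac{C_1}{\sqrt p}.$$

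**Remark 2.4 (Concentrated data).** Call the data *concentrated* if the third bound holds, $\|\mathbb Ex_i\|\le C/\sqrt p$, and
$$\mathbb P\big(|f(x_i)-\mathbb Ef(x_i)|\ge t\big)\le2e^{-pt^2/C}$$
for every convex 1-Lipschitz $f$. Adamczak (2015) shows that $y=x_i-\mathbb Ex_i$ then satisfies
$$\mathbb P\big(p\,|y^\top My-\mathbb E\,y^\top My|\ge t\big)\le2\exp\big(-c_0\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Concentrated data therefore satisfy Assumption 2.3. The Gaussian mixtures of Ling et al. are a special case. Each $x_i$ may have its own law, so the number of classes is unrestricted.

## 3. Main Results

Section 3.1 approximates the implicit kernels. Section 3.2 constructs equivalent explicit networks and locates the end of the equivalence.

### 3.1 Characterization of Implicit-CK and NTK Matrices up to Quadratic Sample Size

Let $\delta_i=\|x_i\|^2-\tau_0^2$ and $\Delta=\operatorname{diag}(\delta)$, and set
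$$M_1=\operatorname{off}(X^\top X),\qquad M_2=\operatorname{off}(\delta\delta^\top),\qquad M_3=\operatorname{off}\big((X^\top X)^{\odot2}\big).$$
For $A,B\in\mathbb R^3$ define
$$\mathcal M(A,B,\gamma^2)=\gamma^2I_n+\sum_{j=1}^3\big[A_jM_j+B_j(\Delta M_j+M_j\Delta)\big],$$
$$\mathcal M_0(A,\gamma^2)=A_1X^\top X+A_2\tilde\delta\tilde\delta^\top+A_3\Gamma+(\gamma^2-\tau_0^2A_1)I_n,$$
where $\tilde\delta_i=\|x_i-\mathbb Ex_i\|^2-\tau_0^2$ and $\Gamma_{ij}=\operatorname{tr}(\operatorname{Cov}x_i\operatorname{Cov}x_j)$. For a Gaussian mixture, $\mathcal M_0$ is the matrix of Ling et al. (2024, Theorem 3.3) with its low-rank term multiplied out.

Put $\varepsilon_p=p^{-1/2}+\mathbb E\max_i|\delta_i|$. This is $O(p^{\epsilon-1/2})$ for every $\epsilon>0$, and it is $O(\sqrt{\log p/p})$ for concentrated data.

Let $\tau_*>0$ solve $\tau_*^2=av_\phi(\tau_*^2)+b\tau_0^2$. Write $d_k=d_k(\phi,\tau_*^2)$ and $\gamma_*^2=v_\phi(\tau_*^2)$, and let $v',v''$ be the derivatives of $v_\phi$ at $\tau_*^2$. Finally, set
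$$s=1-ad_1^2,\quad \lambda=\frac bs,\quad P=\frac b{1-av'},\quad Q=\frac{av''P^2}{2(1-av')},\quad \eta=\frac{d_1d_3P}2.\tag{3}$$
As in Ling et al., we take the activation to be centered, meaning that $d_0=0$. The following result is proved in Appendix B.

**Theorem 3.1 (Approximation of Implicit-CKs).** *Let Assumptions 2.2 and 2.3 hold, and let $d_0=0$. Define*
$$\alpha_1=d_1^2\lambda,\qquad \alpha_2=\frac{d_2^2P^2}{4s},\qquad \alpha_3=\frac{d_2^2\lambda^2}{2s},\qquad \hat\alpha_1=\frac{\eta\lambda}s,$$
$$\hat\alpha_2=\frac1s\Big(a\eta\alpha_2+\frac{d_2^2PQ}4+\frac{d_2d_4P^3}{16}\Big),\qquad \hat\alpha_3=\frac1s\Big(3a\eta\alpha_3+\frac{d_2d_4\lambda^2P}4\Big).$$

*(a) We have*
$$\mathbb E\|G^*-\mathcal M(\alpha,\hat\alpha,\gamma_*^2)\|\le C(\varepsilon_p+n/p^2).$$

*(b) For every $\epsilon>0$,*
$$\mathbb E\|G^*-\mathcal M_0(\alpha,\gamma_*^2)\|\le C_\epsilon(p^{\epsilon-1/2}+n/p^{3/2}).$$
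*For concentrated data with $n=O(p)$, the right-hand side can be replaced by $C\sqrt{\log p/p}$.*

Part (b) is the conjectured universality. Part (a) shows that three more scalars, which describe how the input norms modulate each term, carry the approximation to $n=o(p^2)$. The NTK has the same structure, as we prove in Appendix C.

**Theorem 3.2 (Approximation of Implicit-NTKs).** *Under the same hypotheses, both parts of Theorem 3.1 hold for $K^*$, with $(\alpha,\hat\alpha,\gamma_*^2)$ replaced by $(\beta,\hat\beta,\kappa_*^2)$. Here*
$$\kappa_*^2=\frac{\gamma_*^2}{1-av_{\phi'}(\tau_*^2)},\qquad \beta_j=\frac{\alpha_j}s,\qquad \hat\beta_j=\frac{\hat\alpha_j+a\eta\beta_j}s\quad(j=1,2),$$
$$\beta_3=\frac{\alpha_3+ad_2^2\lambda\beta_1}s,\qquad \hat\beta_3=\frac{\hat\alpha_3+a\eta\beta_3+ad_2^2\lambda\hat\beta_1+a\big(ad_2^2\hat\alpha_1+\tfrac12d_2d_4\lambda P\big)\beta_1}s.$$

Our $\kappa_*$ and $\beta_3$ agree with the values derived in Appendix C of Ling et al., which differ from those printed in their Theorem 3.4.

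**Remark 3.3 (On the rates in part (b)).** Take $x_i\sim\mathcal N(0,\tau_0^2I_p/p)$. The $i$-th diagonal entry of $G^*-\mathcal M_0$ is $(v'P-\alpha_1)\delta_i+O(\delta_i^2+1/p)$. For $n\asymp p$, the quantity $\max_i|\delta_i|$ has order $\sqrt{\log p/p}$. So the logarithm is necessary when $v'P\ne\alpha_1$, and the rate $O(n^{-1/2})$ of Ling et al. must be read up to this factor.

The term $n/p^{3/2}$ is also necessary. Suppose $d_2=0$ and $d_1d_3\neq0$. Then $\mathcal M-\mathcal M_0=\hat\alpha_1H$ up to a diagonal matrix of expected norm $O(\varepsilon_p)$, where $H=\Delta X^\top X+X^\top X\Delta$. The rank of $H$ is at most $2p$, and $\mathbb E|H_{ij}|\ge c_0/p$ for $i\ne j$. Hence
$$\mathbb E\|H\|\ge\frac{\sum_{i,j}\mathbb E|H_{ij}|}{n\sqrt{2p}}\ge \frac{c_1n}{p^{3/2}}.$$

### 3.2 Equivalence between DEQs and Shallow Explicit Networks, and Its Threshold

#### 3.2.1 Explicit CKs

**Definition 3.4 (Explicit network).** A fully-connected network with $L$ hidden layers computes $x^{(l)}=m_l^{-1/2}\sigma_l(W_lx^{(l-1)})$ for $l=1,\dots,L$. Its CK matrix $\Sigma^{(L)}$ is given by
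$$\Sigma^{(0)}=X^\top X,\qquad \Sigma^{(l)}_{ij}=T_{\sigma_l}\big(\Sigma^{(l-1)}_{ii},\Sigma^{(l-1)}_{jj},\Sigma^{(l-1)}_{ij}\big).$$
We allow all measurable activations with $v_{\sigma_l}(q)<\infty$ for every $q$.

#### 3.2.2 Designing Equivalent Explicit Networks

An activation cannot have arbitrary Hermite coefficients and an arbitrary variance, because of Bessel's inequality. The matching equations are therefore constrained, and their solvability needs a proof. We give one in Appendix D.

**Theorem 3.5 (Three hidden layers suffice).** *Under the hypotheses of Theorem 3.1, the following networks exist. Their activations are smooth and compactly supported, and depend only on $(\phi,a,b,\tau_0)$.*

1. *If $aL_1^2\le1/4$, there is a network with three hidden layers such that*
$$\mathbb E\|G^*-\Sigma^{(3)}\|\le C(\varepsilon_p+n/p^2).$$
2. *If $aL_1^2\le1/4$, there is a network with two hidden layers whose four scalars are exactly $(\alpha,\gamma_*^2)$. In particular, $\mathbb E\|G^*-\Sigma^{(2)}\|$ obeys the bounds in Theorem 3.1(b).*
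3. *If $d_2=0$, for instance if $\phi$ is odd, then two hidden layers achieve the bound in part 1 on the whole range $aL_1^2<1$.*

#### 3.2.3 Failure of the Equivalence at Quadratic Sample Size

**Theorem 3.6 (No depth suffices).** *Let Assumption 2.2 hold. Suppose that $\phi$ is odd, $d_3\ne0$, and $\alpha_1\tau_0^2>\gamma_*^2/2$. Let the $x_i$ be independent $\mathcal N(0,\tau_0^2I_p/p)$ vectors, with $p\to\infty$ and $n/p^{3/2}\to\infty$. There is $c_0=c_0(\phi,a,b,\tau_0)>0$ such that every sequence of explicit networks satisfies*
$$\mathbb P\Big(\|G^*-\Sigma^{(L)}\|\ge c_0\min\{1,n/p^2\}\Big)\to1.$$
*The depth and the activations may depend arbitrarily on $n$ and $p$, but not on the sample.*

The proof, in Appendix E, compares the coefficients of $x_i^\top x_j$ in the two kernels. For the DEQ this coefficient is $bw_iw_j/(1-aw_iw_j)$, where $w_i$ is a function of $\|x_i\|$. The denominator comes from input injection, and it prevents this matrix from having rank one. For an explicit network, the corresponding matrix has rank one up to a remainder. That remainder is controlled by the part of the kernel that ignores angles, and an odd DEQ has no such part.

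**Example 3.7 (Tanh DEQ).** Let $\phi=\tanh$ and $\sigma_a^2\le1/4$. Appendix E verifies the hypotheses of Theorem 3.6. On isotropic Gaussian data, an equivalent explicit network therefore exists *if and only if* $n=o(p^2)$. For $p^{3/2}\sqrt{\log p}\le n\le p^2$, the smallest expected error over all depths and activations is $\Theta(n/p^2)$, and two hidden layers attain this order.

**Example 3.8 (ReLU DEQ).** Let $\phi(t)=\max(t,0)-\tau_*/\sqrt{2\pi}$ and $\sigma_a^2\le1/4$. Under Assumption 2.3, two hidden layers suffice for $n=o(p^{3/2})$, and three suffice for $n=o(p^2)$.

## 4. Conclusion

The CK equivalence between DEQs and shallow explicit networks holds for a broad class of non-Gaussian data and all $n=o(p^2)$. No general theorem can extend this range.

Our results concern infinite-width kernels. The explicit networks match the CK, and we do not claim that they match the NTK. We have not optimized the constants in their activations. The lower bound does not cover ReLU, whose exact threshold we leave open.

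---

# Supplementary Material

## A. Preliminaries

**Gaussian calculus.** The density of $(u,u')$ satisfies $\partial_{q_1}=\frac12\partial_u^2$ and $\partial_c=\partial_u\partial_{u'}$. So for $f$ of polynomial growth, $T_f$ is smooth where the covariance matrix is positive definite, and
$$\partial_{q_1}^i\partial_{q_2}^j\partial_c^kT_f(q_1,q_2,0)=2^{-i-j}d_{k+2i}(f,q_1)\,d_{k+2j}(f,q_2).\tag{4}$$
Likewise $\partial_qd_k=d_{k+2}/2$ and $v_f^{(j)}(q)=(2q)^{-j}\mathbb E[f(\sqrt q\,\xi)^2\mathrm{He}_{2j}(\xi)]$. For Lipschitz $f$ we also have $\partial_cT_f=T_{f'}$.

**Regular kernels.** Consider a matrix with entries $K_{ij}=f(\delta_i,\delta_j,x_i^\top x_j)$ for $i\ne j$ and $K_{ii}=g(\delta_i)$, where $f,g$ do not depend on $n,p$. We call it *regular* if:

- $f$ and $g$ are smooth near the origin;
- $|f|\le C(1+|\delta_1|+|\delta_2|)$ and $|g|\le C(1+|\delta|)$ on their domains;
- $f$ is symmetric in $\delta_1,\delta_2$, and $f(\delta_1,0,0)=0$.

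Write $\equiv$ for equality of Taylor series modulo the ideal generated by
$$c^3,\quad c\delta_1^2,\quad c\delta_1\delta_2,\quad c\delta_2^2,\quad\text{and all monomials of degree four}.\tag{5}$$
The series of a regular $f$ contains no pure power of $\delta_1$ or $\delta_2$. With $\delta_+=\delta_1+\delta_2$, it therefore has the form
$$f\equiv(A_1+B_1\delta_+)\,c+(A_2+B_2\delta_+)\,\delta_1\delta_2+(A_3+B_3\delta_+)\,c^2.\tag{6}$$
We call $(A,B,g(0))$ the *coefficients* of the kernel.

**Lemma A.1.** *Under Assumption 2.2, equation (1) has a unique solution, and $|av'|\le\sqrt aL_1<1$. If $d_0=0$, then $\Lambda$, $G^*$ and $K^*$ are regular, and $\Lambda_{ii}=\tau_*^2+P\delta_i+Q\delta_i^2+O(|\delta_i|^3)$.*

*Proof.* For $q\ge0$, let $\Psi(\tau)=(a\,\mathbb E\phi(\tau\xi)^2+bq)^{1/2}$. By the triangle inequality in $L^2$, $\Psi$ is $\sqrt aL_1$-Lipschitz on $[0,\infty)$. It thus has a unique fixed point, which is at most $C(1+\sqrt q)$. This determines $\Lambda_{ii}$. For $q=\tau_0^2$ we have $\Psi'(\tau_*)=av'$, which gives the bound on $av'$.

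By Cauchy–Schwarz, the map $y\mapsto aT_\phi(\Lambda_{ii},\Lambda_{jj},y)+bx_i^\top x_j$ preserves the interval $y^2\le\Lambda_{ii}\Lambda_{jj}$. It is $aL_1^2$-Lipschitz there, which determines $\Lambda_{ij}$.

If $d_0=0$, $\delta_j=0$ and $x_i^\top x_j=0$, the fixed point is $0$. The implicit function theorem gives smoothness near the origin, and implicit differentiation gives $P$ and $Q$. The growth bounds follow from Cauchy–Schwarz and $|\dot G_{ij}|\le aL_1^2$. ∎

For centered $\phi$, the derivative and growth bounds in this proof depend on $\phi$ only through $L_1$, and are locally uniform in $\tau_0$. Theorems 3.1 and 3.2 therefore also cover a convergent sequence $\tau_0=\tau_0(p)$ with a positive limit, as allowed by Ling et al.

**Lemma A.2 (One layer).** *Let a regular positive semidefinite kernel have coefficients $(A,B,q)$, with $q>0$ and $g=q+\bar P\delta+\bar Q\delta^2+O(|\delta|^3)$. Let $\sigma$ be Lipschitz, put $u_k=d_k(\sigma,q)$, and assume $u_0=0$. Then applying $T_\sigma$ gives a regular kernel with diagonal $v_\sigma\circ g$. With $\bar\eta=u_1u_3\bar P/2$, its coefficients are*
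$$\begin{aligned}
A_1^+&=u_1^2A_1,& B_1^+&=u_1^2B_1+\bar\eta A_1,\\
A_2^+&=u_1^2A_2+\tfrac14u_2^2\bar P^2,& B_2^+&=u_1^2B_2+\bar\eta A_2+\tfrac14u_2^2\bar P\bar Q+\tfrac1{16}u_2u_4\bar P^3,\\
A_3^+&=u_1^2A_3+\tfrac12u_2^2A_1^2,& B_3^+&=u_1^2B_3+\bar\eta A_3+u_2^2A_1B_1+\tfrac14u_2u_4A_1^2\bar P.
\end{aligned}$$

*Proof.* Regularity follows from the smoothness of $T_\sigma$, the linear growth of $\sigma$, and $T_\sigma(q_1,q,0)=d_0(\sigma,q_1)u_0=0$. Put $e_i=g(\delta_i)-q$ and $e_+=e_1+e_2$. By (4),
$$T_\sigma(q+e_1,q+e_2,f)\equiv\Big(u_1^2+\frac{u_1u_3}2e_+\Big)f+\Big(\frac{u_2^2}4+\frac{u_2u_4}{16}e_+\Big)e_1e_2+\Big(\frac{u_2^2}2+\frac{u_2u_4}4e_+\Big)f^2.$$
Now substitute (6), together with $e_1e_2\equiv(\bar P^2+\bar P\bar Q\delta_+)\delta_1\delta_2$ and $f^2\equiv(A_1^2+2A_1B_1\delta_+)c^2$. ∎

**Gram matrices.** For independent positive semidefinite $d\times d$ matrices $W_i$, Tropp (2016, Theorem 5.1) gives
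$$\mathbb E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\mathbb EW_i\Big\|+C\log(2d)\,\mathbb E\max_i\|W_i\|.\tag{7}$$

**Lemma A.3.** *Let $Y_1,\dots,Y_n$ be independent vectors in $\mathbb R^d$, with $n,d\le p^3$. Put $k_{ij}=\langle Y_i,Y_j\rangle$, $S=\sum_i\mathbb EY_iY_i^\top$ and $\Omega=\mathbb E\max_i\sum_{j\ne i}k_{ij}^2$. Then*
$$\mathbb E\|\operatorname{off}(k)\|\le8\|S\|+C\sqrt{\Omega\log p}.$$

*Proof.* The matrix $\operatorname{off}(k)$ is four times the average, over all $I\subset\{1,\dots,n\}$, of its $I\times I^c$ block padded with zeros. Fix $I$ and call this block $H$. Put $S_I=\sum_{i\in I}\mathbb EY_iY_i^\top$.

Given $(Y_j)_{j\notin I}$, the rows of $H$ are independent. Two applications of (7) give
$$\begin{aligned}\mathbb E\|H\|^2&\le2\,\mathbb E\Big\|\sum_{j\notin I}S_I^{1/2}Y_jY_j^\top S_I^{1/2}\Big\|+C\Omega\log p\\&\le4\|S\|^2+C\Big(\mathbb E\max_{j\notin I}Y_j^\top S_IY_j+\Omega\Big)\log p.\end{aligned}$$
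The quantity $Y_j^\top S_IY_j$ is the conditional expectation of $\sum_{i\in I}k_{ij}^2$. By Jensen's inequality, its expected maximum is at most $\Omega$. ∎

## B. Proof of Theorem 3.1

**Proposition B.1.** *Under Assumption 2.3, both parts of Theorem 3.1 hold for every regular kernel $K$, with its coefficients $(A,B,g(0))$ in place of $(\alpha,\hat\alpha,\gamma_*^2)$.*

*Proof.* Put $c_{ij}=x_i^\top x_j$ and $S_i=\mathbb Ex_ix_i^\top$. For $i\ne j$ and every fixed $k$, Assumption 2.3 gives
$$\|\delta_i\|_k+\|c_{ij}\|_k+\|\mathbb Ex_i\|+\|S_i\|_F\le Cp^{-1/2},\qquad \|S_i\|\le C/p.$$
All moments are available and $n\le p^2$. So a maximum over indices costs at most a factor $C_\epsilon p^\epsilon$, for any $\epsilon>0$.

**On the diagonal.** Regularity gives $|K_{ii}-g(0)|\le C|\delta_i|$. The diagonal thus contributes at most $C\varepsilon_p$.

**Off the diagonal.** The function $f$ differs from its cubic Taylor polynomial by at most $C(|\delta_i|+|\delta_j|+|c_{ij}|)^4$. This follows from smoothness near the origin and from the growth bound elsewhere. The resulting matrix has expected Frobenius norm at most $Cn/p^2$. It remains to bound the matrices of the four cubic monomials in (5).

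For $r=0,1,2$, Cauchy–Schwarz gives $\|\mathbb E\,\delta_i^{2r}x_ix_i^\top\|\le Cp^{-r-1}$. By (7), $\mathbb E\|X\Delta^r\|^2\le C_\epsilon p^{-r}(n/p+p^\epsilon)$. Hence
$$\mathbb E\|\Delta^rX^\top X\Delta^{r'}\|\le C_\epsilon\,p^{-(r+r')/2}(n/p+p^\epsilon).\tag{8}$$
For $r+r'=2$ and $\epsilon=1/2$, this is at most $C(n/p^2+p^{-1/2})$.

For the monomial $c^3$, apply Lemma A.3 to $Y_i=x_i^{\otimes3}$. Let $U$ be a tensor of Frobenius norm one, with slices $U_1,\dots,U_p$. For $x=x_i$, put $y_k=\langle U_k,S_i\rangle$, so that $\|y\|\le C/\sqrt p$. Then
$$|\langle U,x^{\otimes3}\rangle|\le|x^\top y|+\|x\|\Big(\sum_k(x^\top U_kx-y_k)^2\Big)^{1/2}.$$
Both terms have $L^2$ norm at most $C/p$. For the second, use Hölder's and Minkowski's inequalities and the fourth-moment bound on quadratic forms. Thus $\|S\|\le Cn/p^2$.

Also $\Omega\log p\le n\log p\;\mathbb E\max_{i\ne j}c_{ij}^6\le Cnp^{-5/2}$. Therefore
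$$\mathbb E\|\operatorname{off}((X^\top X)^{\odot3})\|\le C(n/p^2+\sqrt n\,p^{-5/4})\le C(n/p^2+p^{-1/2}).$$
This proves part (a).

**Reduction to four scalars.** We compare $\mathcal M$ with $\mathcal M_0$. Their diagonals differ by $A_1\delta_i+A_2\tilde\delta_i^2+A_3\Gamma_{ii}$, which contributes at most $C\varepsilon_p$.

Put $Y_i=x_ix_i^\top-S_i$ and $k_{ij}=\langle Y_i,Y_j\rangle$. For $i\neq j$,
$$c_{ij}^2-k_{ij}-\Gamma_{ij}=\langle Y_i,S_j\rangle+\langle S_i,Y_j\rangle+\big(\operatorname{tr}S_iS_j-\Gamma_{ij}\big).$$
This has $L^2$ norm $O(p^{-3/2})$. So do the entries of $\Delta M_2$ and $\Delta M_3$. So does $\delta_i\delta_j-\tilde\delta_i\tilde\delta_j$, because $\|\delta_i-\tilde\delta_i\|_k=O(1/p)$. By the Frobenius bound, all these terms contribute at most $Cn/p^{3/2}$.

By (8), $\mathbb E\|\Delta M_1\|\le C_\epsilon(n/p^{3/2}+p^{\epsilon-1/2})$. For concentrated data with $n=O(p)$, a net argument gives $\mathbb E\|X\|^4\le C$. In that case $\mathbb E\|\Delta M_1\|\le C(\mathbb E\|\Delta\|^2)^{1/2}\le C\sqrt{\log p/p}$.

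Only $\operatorname{off}(k)$ remains, and we apply Lemma A.3 to it. Assumption 2.3 gives $\|S\|\le Cn/p^2$ and
$$\mathbb E[k_{ij}^{2r}\mid x_i]\le C\|Y_i\|_F^{2r}p^{-2r}\qquad(r=1,2).$$
Given $x_i$, the summands of $D_i=\sum_{j\ne i}(k_{ij}^2-\mathbb E[k_{ij}^2\mid x_i])$ are independent and centered. So $\mathbb ED_i^2\le Cn/p^4$, and $\mathbb E\max_i|D_i|\le Cn/p^2$. Since $\mathbb E\max_i\|Y_i\|_F^2\le C$, we get $\Omega\le Cn/p^2$. Hence
$$\mathbb E\|\operatorname{off}(k)\|\le C\big(n/p^2+\sqrt{n\log p}/p\big).$$
This gives both bounds in (b), because $\sqrt{n\log p}/p\le n/p^{3/2}+p^{-1/2}\log p$. ∎

**Computing the coefficients.** Let $(\alpha,\hat\alpha,\gamma_*^2)$ denote the coefficients of $G^*$. By (1), those of $\Lambda$ are $A=a\alpha+(b,0,0)$ and $B=a\hat\alpha$. Apply Lemma A.2 to $G^*=T_\phi(\Lambda)$.

The first equation reads $\alpha_1=d_1^2(b+a\alpha_1)$, so $A_1=\lambda$ and $\alpha_1=d_1^2\lambda$. The others read
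$$s\alpha_2=\tfrac14d_2^2P^2,\qquad s\alpha_3=\tfrac12d_2^2\lambda^2,\qquad s\hat\alpha_1=\eta\lambda,$$
$$s\hat\alpha_2=a\eta\alpha_2+\tfrac14d_2^2PQ+\tfrac1{16}d_2d_4P^3,\qquad s\hat\alpha_3=a\eta\alpha_3+ad_2^2\lambda\hat\alpha_1+\tfrac14d_2d_4\lambda^2P.$$
Since $d_2^2\lambda\hat\alpha_1=2\eta\alpha_3$, these are the stated values. Proposition B.1 completes the proof. ∎

## C. Proof of Theorem 3.2

By Lemma A.1 and Proposition B.1, it suffices to find the coefficients of $K^*$. Equation (2) gives $\kappa_*^2$. Applying (4) to $\phi'$ gives
$$\dot G=ad_1^2+a\eta\,\delta_++ad_2^2\lambda\,c+a\big(ad_2^2\hat\alpha_1+\tfrac12d_2d_4\lambda P\big)c\,\delta_++\cdots.$$
The omitted monomials are $c^2$, $\delta_1^2$, $\delta_1\delta_2$, $\delta_2^2$ and those of degree at least three. Their products with any series of the form (6) lie in the ideal (5). Comparing coefficients in $K^*=G^*+\dot G\odot K^*$ gives the stated $\beta$ and $\hat\beta$. ∎

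## D. Proof of Theorem 3.5

By Proposition B.1, it is enough to match coefficients.

**Normalization.** Replace $x$ by $x/\tau_0$, the activation $\phi$ by $\phi(\tau_*\cdot)/\gamma_*$, and $(a,b)$ by $(a\gamma_*^2,b\tau_0^2)/\tau_*^2$. This divides $G^*$ by $\gamma_*^2$ and preserves $aL_1^2$. An explicit network absorbs these scalings in its first and last activations. So we may assume $\tau_0=\tau_*=\gamma_*=1$ and $a+b=1$. Then $1=\operatorname{Var}\phi(\xi)\le L_1^2$, so $a\le aL_1^2$.

Changing the sign of $\phi$ if needed, take $w:=d_1\ge0$. Put $\mu=1-w^2$, which is positive because $\phi$ is not affine. We have
$$\frac{d_2^2}2+\frac{d_3^2}6+\frac{d_4^2}{24}\le\mu,\qquad \alpha_1=\lambda w^2=1-\frac\mu s<1.\tag{9}$$

### D.1 Activations with prescribed moments

**Lemma D.1.** *Let $\pi=\sum_{k=1}^4u_k\mathrm{He}_k/k!$, so that $v_\pi(1)=\sum_ku_k^2/k!$. Let $m_0,m_1,m_2>0$ satisfy $m_1^2<m_0m_2$. Then there is $\sigma\in C_c^\infty(\mathbb R)$ such that, at $q=1$, we have $d_0(\sigma,1)=0$, $d_k(\sigma,1)=u_k$ for $1\le k\le4$, and*
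$$v_\sigma=v_\pi+m_0,\qquad v_\sigma'=v_\pi'+\frac{m_1-m_0}2,\qquad v_\sigma''=v_\pi''+\frac{m_2-6m_1+3m_0}4.$$

*Proof.* The last three conditions say that $\mathbb E[(\sigma(\xi)^2-\pi(\xi)^2)\xi^{2j}]=m_j$ for $j=0,1,2$.

Put $y=m_1/m_0$ and $V=m_2/m_0-y^2>0$. The law on $\{y/2,\ y,\ y+4V/y\}$ with mean $y$ and mass $1/2$ at $y$ has variance $V$. So $(m_0,m_1,m_2)$ is a strictly positive combination of three linearly independent vectors $(1,t_i^2,t_i^4)$, with $t_i>0$.

Cut $\pi$ off smoothly far from the origin. Restore its first five Hermite coefficients using five fixed $C_c^\infty$ functions dual to $\mathrm{He}_0,\dots,\mathrm{He}_4$. This gives $\sigma_0\in C_c^\infty$ whose moments $\mathbb E[\sigma_0(\xi)^2\xi^{2j}]$ are arbitrarily close to those of $\pi$.

Next choose smooth functions $\zeta_i$ of unit Gaussian $L^2$ norm, supported in small disjoint intervals around the $t_i$. Take them orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_4$ and to $t^{2j}\sigma_0(t)$ for $j=0,1,2$. These are finitely many linear conditions. The vectors $(\mathbb E[\zeta_i(\xi)^2\xi^{2j}])_j$ are arbitrarily close to $(1,t_i^2,t_i^4)$.

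For $\sigma=\sigma_0+\sum_i\sqrt{\omega_i}\,\zeta_i$, the three moment conditions form a linear system in $\omega$. By continuity, its solution is positive. ∎

At an input variance $\nu$, we apply the lemma to $u_k\nu^{k/2}$ and rescale the argument. Any output variance larger than $\sum_ku_k^2\nu^k/k!$ is then attainable.

### D.2 The case $d_2=0$

Only $\alpha_1$ and $\hat\alpha_1$ can be nonzero. Write $\hat\alpha_1=\varrho\alpha_1$, which is possible because $d_1=0$ makes both vanish. By (9), we can choose $\nu\in(\alpha_1,1)$.

Give the first layer $(u_1,\dots,u_4)=(\sqrt{\alpha_1},0,0,0)$, output variance $\nu$, and $v_{\sigma_1}'(1)=N$. Give the second layer $(1,0,2\varrho/N,0)$ at input variance $\nu$, and output variance $1$. Both layers exist for large $N$ by Lemma D.1. By Lemma A.2, all coefficients match. This proves part 3.

### D.3 The first two layers

From now on $a\le1/4$. Put
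$$\chi=\frac{aw^2}s\le\frac13,\qquad e=\frac{a\mu}s,\qquad \theta=\frac P\lambda,\qquad \ell=\Big(\frac1\theta-1\Big)_+=\frac as(w^2-v')_+.$$
Then $1/s=1+\chi$, $a/s\le1/3$ and $\lambda=1-e\ge3/4$. Bessel's inequality for $\xi\phi(\xi)$ gives
$$2v'+1=\mathbb E[\xi^2\phi(\xi)^2]\ge w^2+\tfrac12(2w+d_3)^2,$$
that is, $v'\ge(w+d_3/2)^2-\mu/2$. Consequently
$$\ell\le\frac13,\qquad \ell\le\frac as\Big(w|d_3|+\frac\mu2\Big).\tag{10}$$
In particular $\theta\ge3/4$. So there is $t\in[0,0.3]$ with $1-t+t^2/2=\min\{\theta,1\}$.

For $z\ge z_0:=1+t^2/6$, put $r=z\lambda$ and
$$u_1=\sqrt r\,w,\quad u_2=\frac{rd_2}{\sqrt s},\quad u_3=\sqrt r\Big(r(1-2\chi)d_3-\frac{zwt}\theta\Big),\quad u_4=\frac{r^2d_4}{\sqrt s}.\tag{11}$$
These will be the Hermite data of the second layer. The next lemma shows that they fit within the variance of the DEQ.

**Lemma D.2.** *We have $\mathcal V:=\sum_{k=1}^4u_k^2/k!<1$ at $z=z_0$, and hence also for some $z>z_0$.*

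*Proof.* If $\theta\ge1$, then $t=\ell=0$. Otherwise $\ell=t(1-t/2)/\theta$ and $\theta\le1-t/2$. In both cases,
$$t\le\ell,\qquad \frac{z_0t}\theta\le\frac{1.015}{0.85}\,\ell\le1.2\,\ell.$$
By (9), (10) and Cauchy–Schwarz,
$$\ell^2\le(a/s)^2\mu\big(\sqrt6\,w+\sqrt\mu/2\big)^2\le\tfrac{25}{12}e.$$
So $z_0\le1+e/2$, and $3/4\le r\le1-e/2$.

Put $\psi=r|d_3|$, $y=\sqrt\chi\,\psi$ and $\omega=\sqrt{e\mu}>0$. Since $we=\sqrt\chi\,\omega$, (10) and (11) give
$$w\ell\le\sqrt\chi\,\big(\tfrac43y+\tfrac12\omega\big),\qquad |u_3|\le(1-2\chi)\psi+1.2\,w\ell\le\psi+0.6\sqrt\chi\,\omega.$$
By (9),
$$u_1^2\le1-\frac\mu s+\frac{(w\ell)^2}6,\qquad \frac{u_2^2}2+\frac{u_4^2}{24}\le\frac{r^2}s\Big(\mu-\frac{d_3^2}6\Big).$$
Adding these bounds and using $\chi\le1/3$,
$$\begin{aligned}6(\mathcal V-1)&\le(w\ell)^2+u_3^2-(1+\chi)\psi^2-6(1-r^2)\mu/s\\&\le\tfrac13\big(\tfrac43y+\tfrac12\omega\big)^2+1.2\,y\omega+0.12\,\omega^2-y^2-3\omega^2\\&\le-0.4\,y^2+1.7\,y\omega-2.7\,\omega^2.\end{aligned}$$
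The last form is negative definite, since $1.7^2<4\cdot0.4\cdot2.7$. ∎

Fix such a $z>z_0$. For the first layer take $\pi=z^{-1/2}(\mathrm{He}_1-t\,\mathrm{He}_3/6)$. Then
$$v_\pi(1)=z_0/z<1,\qquad v_\pi'(1)=(1-t+t^2/2)/z\le\theta/z.$$
By Lemma D.1, this layer can have diagonal $1+P_1\delta+Q_1\delta^2+O(|\delta|^3)$ for every $P_1$ in a neighborhood of $\theta/z$ and every $Q_1\ge Q_0$, where $Q_0$ is a constant. Its coefficients are $A=(1/z,0,0)$ and $B=(-t/(2z),0,0)$.

By Lemma A.2, a second layer with Hermite data $u_1,\dots,u_4$ produces
$$\begin{aligned}A_1&=\frac{u_1^2}z,&A_2&=\frac{u_2^2P_1^2}4,&A_3&=\frac{u_2^2}{2z^2},\\B_1&=\frac{u_1u_3P_1-tu_1^2}{2z},&B_2&=\frac{u_2^2P_1Q_1}4+\frac{u_2u_4P_1^3}{16},&B_3&=\frac{u_2u_4P_1}{4z^2}-tA_3.\end{aligned}\tag{12}$$
Insert (11) and $P_1=\theta/z=P/r$. This gives $A=\alpha$, together with
$$B_1=(1-2\chi)\lambda\eta-t\alpha_1,\qquad B_3=\frac{d_2d_4\lambda^2P}{4s}-t\alpha_3.$$
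With $\varrho=t+3a\eta/s$, we therefore have
$$A=\alpha,\qquad B_1+\varrho A_1=\hat\alpha_1,\qquad B_3+\varrho A_3=\hat\alpha_3.\tag{13}$$
Since $\mathcal V<1$, Lemma D.1 provides such a second layer with output variance $1$. This proves part 2.

### D.4 The third layer

By Section D.2, we may assume $d_2\ne0$, so that $u_2\neq0$. Fix $\nu\in(\mathcal V,1)$, and let $N$ be a large parameter. We now give the second layer output variance $\nu$ and $v_{\sigma_2}'(1)=N/P_1$. The diagonal after two layers is then $\nu+N\delta+Q_2\delta^2+O(|\delta|^3)$, with
$$Q_2=NQ_1/P_1+\tfrac12v_{\sigma_2}''(1)P_1^2.$$

Give the third layer the Hermite data $(1,\ N^{-2},\ 2\varrho/N,\ -N^{-1/2})$ at input variance $\nu$, and output variance $1$. It exists for large $N$ because $\nu<1$. In terms of (12), the final coefficients are
$$\begin{aligned}A_1^+&=A_1,&B_1^+&=B_1+\varrho A_1,\\A_2^+&=A_2+\tfrac14N^{-2},&B_2^+&=B_2+\varrho A_2+\tfrac14N^{-3}Q_2-\tfrac1{16}N^{1/2},\\A_3^+&=A_3+\tfrac12N^{-4}A_1^2,&B_3^+&=B_3+\varrho A_3+N^{-4}A_1B_1-\tfrac14N^{-3/2}A_1^2.\end{aligned}$$
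By (13), $A_1^+$ and $B_1^+$ are correct. The errors in $A_2^+$, $A_3^+$ and $B_3^+$ tend to zero as $N\to\infty$. We remove them in the following order.

1. Adjust $u_2$ so that $A_3^+=\alpha_3$.
2. Adjust $P_1$ so that $A_2^+=\alpha_2$.
3. Adjust $u_3$ so that $u_3P_1$, and hence $B_1$, keeps its value.
4. Adjust $u_4$ so that $B_3^+=\hat\alpha_3$.

Since $u_2P_1\ne0$, each adjustment is possible and has size $o(1)$. The first layer therefore remains admissible. For the second layer, $m_0=\nu-\mathcal V+o(1)$ is bounded below, and $m_1=2N/P_1+O(1)$ is positive. Taking $m_2=2m_1^2/m_0$ makes it admissible, with $v_{\sigma_2}''(1)=O(N^2)$.

With $Q_1=Q_0$ we get $Q_2=O(N^2)$, so $B_2^+\to-\infty$. Fix $N$ so large that $B_2^+<\hat\alpha_2$. Now $B_2^+$ is an affine function of $Q_1$ with positive slope, and no other coefficient depends on $Q_1$. Increase $Q_1$ until $B_2^+=\hat\alpha_2$. All seven coefficients then match, which proves part 1. ∎

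## E. Proof of Theorem 3.6 and Example 3.7

We use two consequences of Schur's product theorem, valid for $W\succeq0$:

- if $M\preceq M'$, then $M\odot W\preceq M'\odot W$;
- $\|M\odot W\|\le\|M\|\max_iW_{ii}$.

Write $r_i=\|x_i\|>0$. Let $R$ be the matrix of cosines $\rho_{ij}=x_i^\top x_j/(r_ir_j)$.

### E.1 A constraint satisfied at every depth

**Lemma E.1.** *Let $\Sigma$ be the CK matrix of any explicit network. There are matrices $S_m\succeq0$ and a vector $h$, depending only on the network and the radii $r_i$, with the following properties.*

1. *$\Sigma=\sum_{m\ge0}S_m\odot R^{\odot m}$.*
2. *$h_i^2\ge2(S_1)_{ii}-\Sigma_{ii}$ for every $i$.*
3. *For every index set $J$ on which $h$ has no zero,*
$$\|(S_1-hh^\top)_{J\times J}\|\le2\|S_0\|\max_{i\in J}\frac{\Sigma_{ii}}{h_i^2}.$$

*Proof.* If some activation vanishes almost everywhere, then $\Sigma$ is a constant matrix, and we take $S_0=\Sigma$ and $h=0$. Otherwise all variances $\Sigma_{ii}^{(l)}$ are positive functions of $r_i$.

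Let $h_{l,k}(i)$ be the $k$-th orthonormal Hermite coefficient of
$$\xi\mapsto\sigma_l\Big(\sqrt{\Sigma^{(l-1)}_{ii}}\,\xi\Big)\Big/\sqrt{\Sigma^{(l)}_{ii}}.$$
Then $\sum_kh_{l,k}(i)^2=1$. Put $H_{l,k}=h_{l,k}h_{l,k}^\top$. By Mehler's formula, the correlation matrices of the layers satisfy
$$R_l=\sum_kH_{l,k}\odot R_{l-1}^{\odot k},\qquad R_0=R.$$
By induction, $R_l$ is an absolutely convergent Hadamard power series in $R$. Its coefficient matrices are positive semidefinite, and their diagonals sum to one. This proves part 1.

Let $Z_l$ and $Y_l$ be the coefficients of degree zero and one in this series. Then $Z_0=0$, $Y_0=\mathbf 1\mathbf 1^\top$, and
$$Z_l\succeq H_{l,1}\odot Z_{l-1},\qquad Y_l=H_{l,1}\odot Y_{l-1}+Z_{l-1}\odot W_l,$$
where
$$W_l=\sum_{k\ge2}k\,H_{l,k}\odot Z_{l-1}^{\odot(k-2)}\odot Y_{l-1}\succeq0.$$
Put $g_l(i)=\sqrt{\Sigma_{ii}}\prod_{j>l}h_{j,1}(i)$ and $h=g_0$. Iterating the two relations gives
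$$S_0\succeq(g_lg_l^\top)\odot Z_l\ \text{ for all }l,\qquad S_1-hh^\top=\sum_{l=1}^L(g_lg_l^\top)\odot Z_{l-1}\odot W_l.\tag{14}$$

Fix $i$ and put $x=(Z_{l-1})_{ii}\in[0,1]$, so that $(Y_{l-1})_{ii}\le1-x$. For $k\ge2$ we have $kx^{k-1}(1-x)\le\frac12$ and $kx^{k-2}(1-x)\le2$. Hence
$$(Z_{l-1}\odot W_l)_{ii}\le\tfrac12\big(1-h_{l,1}(i)^2\big),\qquad (W_l)_{ii}\le2\big(1-h_{l,1}(i)^2\big).$$
The depth drops out because of the telescoping identity
$$\sum_{l=1}^Lg_l(i)^2\big(1-h_{l,1}(i)^2\big)=\Sigma_{ii}-h_i^2.\tag{15}$$
Together with (14), these give $(S_1)_{ii}-h_i^2\le\frac12(\Sigma_{ii}-h_i^2)$, which is part 2.

On $J$, all $h_{l,1}(i)$ are nonzero. Define the positive semidefinite matrices
$$(\widetilde W_l)_{ij}=\frac{(W_l)_{ij}}{h_{l,1}(i)h_{l,1}(j)}.$$
By (14), on $J\times J$,
$$0\preceq S_1-hh^\top=\sum_l\big[(g_{l-1}g_{l-1}^\top)\odot Z_{l-1}\big]\odot\widetilde W_l\preceq S_0\odot\sum_l\widetilde W_l.$$
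Since $g_{l-1}(i)^2\ge h_i^2$, we have $(\widetilde W_l)_{ii}\le2g_l(i)^2(1-h_{l,1}(i)^2)/h_i^2$. By (15), the sum over $l$ is at most $2\Sigma_{ii}/h_i^2$. This proves part 3. ∎

### E.2 The lower bound

Normalize as in Appendix D, so that $\alpha_1>1/2$. In particular $d_1\ne0$. Put $\epsilon_0=(2\alpha_1-1)/5$. By passing to a principal submatrix, we may assume $n\le p^2$.

Let $T$ be a large constant, to be fixed at the end. Below, $p$ is large in terms of $T$, and the constants $C,c_1$ depend neither on $T$ nor on the network.

**Selecting two groups of samples.** The variables $\sqrt p\,\delta_i$ are independent and converge in law to $\mathcal N(0,2)$. So there is $c_T\in(0,\epsilon_0/2)$ such that, with probability tending to one, we can find sets $I_+$ and $I_-$ of size $k=\lceil c_Tn\rceil$ with
$$\pm\sqrt p\,\delta_i\in[T,2T]\qquad\text{for }i\in I_\pm.$$
Condition on such radii, and restrict all matrices to $I=I_+\cup I_-$. From now on, expectations are over the directions, which are independent and uniform on the sphere.

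Put $D=G^*-\Sigma$ and $\vartheta=k/p^2\le\epsilon_0$. We show that $\|D\|\ge\vartheta$ with probability tending to one, uniformly in the radii and the network.

The diagonal of $D$ is determined by the radii. If some $|D_{ii}|\ge\vartheta$, we are done. Otherwise $\Sigma_{ii}\le1+2\epsilon_0$ for all $i\in I$, and all entries of $D$ are bounded by $C$. We claim that in this case
$$\|\mathbb ED\|>k/p\qquad\text{or}\qquad\|\mathbb E[D\odot R]\|>2\vartheta.\tag{16}$$

**The claim implies the theorem.** By rotation invariance, the $\rho_{ij}$ with $i<j$ are pairwise independent. So for any fixed unit vector $f$,
$$\operatorname{Var}(f^\top Df)\le C,\qquad \operatorname{Var}\big(f^\top(D\odot R)f\big)\le C/p.$$
Take for $f$ an extremal eigenvector of the matrix that satisfies (16), and apply Chebyshev's inequality. We have $k/p\to\infty$, $p\vartheta^2\to\infty$ and $\|D\odot R\|\le\|D\|$. In either case, $\|D\|\ge\vartheta$ with probability tending to one.

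It remains to prove (16). Suppose that both inequalities fail.

**Degree zero.** Since $\phi$ is odd, uniqueness in Lemma A.1 shows that $G^*_{ij}$ is an odd function of $\rho_{ij}$. So $\mathbb EG^*$ is diagonal. Lemma E.1 gives $0\preceq S_0\preceq\mathbb E\Sigma$, and therefore
$$\|S_0\|\le k/p+C\le Ck/p.\tag{17}$$

**Degree one.** Put $w_i=d_1(\phi,\Lambda_{ii})$, and differentiate (1) at $\rho_{ij}=0$. Oddness, smoothness near zero and boundedness give, for $i\ne j$,
$$|G^*_{ij}-F_{ij}\rho_{ij}|\le C|\rho_{ij}|^3,\qquad F_{ij}:=\frac{b\,r_ir_jw_iw_j}{1-aw_iw_j}.$$
We define $F_{ii}$ by the same formula.

The odd moments of $\rho_{ij}$ vanish, $\mathbb E\rho_{ij}^2=1/p$, and $\mathbb E\rho_{ij}^4\le3/p^2$. Also $\sum_m|(S_m)_{ij}|\le\sqrt{\Sigma_{ii}\Sigma_{jj}}\le C$. Thus, for $i\neq j$,
$$p\,\mathbb E[D_{ij}\rho_{ij}]=F_{ij}-(S_1)_{ij}+O(1/p).$$
The diagonals of $F$ and $S_1$ are bounded, so
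$$\|F-S_1\|\le2p\,\|\mathbb E[D\odot R]\|+Ck/p+C\le Ck/p.\tag{18}$$

**The network forces a small second eigenvalue.** Let $I_0=\{i\in I:(S_1)_{ii}<\alpha_1-\epsilon_0\}$. Since $S_1\succeq0$, all its entries on $I_0\times I_0$ are less than $\alpha_1-\epsilon_0$. The entries of $F$ tend to $\alpha_1$ uniformly. Testing (18) on the indicator of $I_0$ gives $|I_0|\le Ck/p\le k/2$.

On $J=I\setminus I_0$, part 2 of Lemma E.1 gives
$$h_i^2\ge2(\alpha_1-\epsilon_0)-(1+2\epsilon_0)=\epsilon_0.$$
Part 3, together with (17) and (18), now shows that $F_{J\times J}$ is within $Ck/p$ of a matrix of rank one. Its second largest eigenvalue therefore satisfies
$$\lambda_2(F_{J\times J})\le Ck/p.\tag{19}$$

**The DEQ forces a large second eigenvalue.** Let $f_m=(r_iw_i^{m+1})_{i\in J}$. Expanding the geometric series gives
$$F_{J\times J}=b\sum_{m\ge0}a^mf_mf_m^\top\succeq ab\,(f_0f_0^\top+f_1f_1^\top).$$
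We have $w_i=d_1+\frac12d_3P\delta_i+O(\delta_i^2)$, with $d_1d_3P\ne0$. For $i\in I_+$ and $j\in I_-$, it follows that $|w_i-w_j|\ge c_1T/\sqrt p$.

The set $J$ contains at least $k/2$ disjoint pairs of this kind. For each pair, the corresponding $2\times2$ block of $[f_0,f_1]$ has bounded norm, and its determinant is at least $c_1T/\sqrt p$ in absolute value. Its smallest squared singular value is thus at least $c_1T^2/p$. Summing the Gram matrices of these blocks gives
$$\lambda_2(F_{J\times J})\ge c_1T^2k/p.$$
For large $T$ this contradicts (19). So (16) holds, and the theorem follows. ∎

### E.3 The Tanh DEQ

The function $\tanh$ is odd and 1-Lipschitz. Moreover, $d_3$ is the value of $2\partial_q\,\mathbb E[\operatorname{sech}^2(\sqrt q\,\xi)]$ at $q=\tau_*^2$, so $d_3<0$.

In normalized variables, the remaining hypothesis is
$$\alpha_1=\frac{(1-a)w^2}{1-aw^2}>\frac12,$$
which is equivalent to $(2-a)w^2>1$. Since $a\le1/4$, it suffices to show that $w^2\ge2/\pi$.

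Let $U=|\xi|$, $t_0=\mathbb EU=\sqrt{2/\pi}$ and $f(t)=\phi(t)/\phi(t_0)$. On $(0,\infty)$, the function $f$ increases and $f(t)/t$ decreases. Hence $(f(t)-1)(f(t)-t/t_0)\le0$.

Put $W=\mathbb E[Uf(U)]/t_0$. Since $f$ is increasing, $\mathbb Ef(U)\le W$. Taking expectations in the previous inequality gives $\mathbb Ef(U)^2\le2W-1\le W^2$. Therefore
$$w^2=\frac{t_0^2W^2}{\mathbb Ef(U)^2}\ge\frac2\pi.$$
So Theorem 3.6 applies. Part 3 of Theorem 3.5 gives the matching upper bound, which completes Example 3.7. ∎
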